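\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Gbar}{\overline G}
\newcommand{\Fbar}{\overline F}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\id}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Diversification Increases High Quantiles for Any Number of\\ iid Nonnegative Risks with an Inverted Concave Tail}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For independent and identically distributed (iid) nonnegative risks with survival function $\Gbar$, a more diversified portfolio is known to be stochastically larger if $\Gbar(1/t)$ is concave. We assume this concavity only for losses beyond a threshold $c$, and allow an arbitrary distribution below $c$. We prove that the Value-at-Risk of the portfolio is Schur-concave in the weights at every confidence level above $1-\Gbar(c)/16$, whatever the number of risks. This level is optimal up to the constant $16$. Concavity beyond some point is also necessary for a level of this form to be valid for all bodies and all tail masses. Fixed loss thresholds behave differently. Suppose in addition that the tail is regularly varying with tail index $\alpha\in(0,1]$. If $\alpha<1$, the comparison holds beyond a threshold that is independent of the number of risks. If $\alpha=1$, no such threshold exists unless the comparison already holds everywhere.
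\end{abstract}

\section{Introduction}

Let $Y_1,Y_2,\ldots$ be iid nonnegative losses with distribution function $G$, and write $S_{\bm\theta}=\sum_{i=1}^n\theta_iY_i$. When the mean is infinite, spreading the weights more evenly may increase the loss in the usual stochastic order:
$$
   S_{\bm\eta}\le_{\rm st}S_{\bm\theta}\quad\hbox{whenever }\bm\theta\preceq_{\rm m}\bm\eta, \eqno{\rm (SD)}
$$
where $\preceq_{\rm m}$ is the majorization order. This was proved by \citet{Ibr05} for positive stable laws and by \citet{CHWZ25} for infinite-mean Pareto laws. \citet{CHSZ25} proved it for the class $\cH$ of inverted concave laws, for which $\Gbar(1/t)$ is concave. Comparisons with stand-alone risks are studied in \citet{CEW25a} and \citet{CLW26}. Recent work covers infinitely divisible laws \citep{LM26}, background risks \citep{MCL26} and conditional mean risk sharing \citep{CM26}.

These results restrict the whole distribution. The evidence for an infinite mean, however, concerns the tail alone, and a loss model usually joins a Pareto-type tail to a separately fitted body. Extreme value theory needs only the tail, but it compares fixed portfolios as the confidence level tends to one \citep{ELW09,MR10}. It does not provide a level from which on all portfolios of all sizes are ordered.

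Non-asymptotic results under tail assumptions are few. \citet{CEW25b} compare a portfolio with a single risk, under an additional restriction on the body. Closest to the present paper, \citet{ZZSH25} show that if $G$ is inverted concave beyond $c$, then convex combinations of \emph{two} risks have ordered exceedance probabilities beyond $c$. They caution that this may fail for $n>2$, and they point out a gap, for $n>2$, in the proof of the corresponding statement for Pareto tails in \citet{CHWZ25}. The usual reduction to two risks breaks down because the other $n-2$ risks can shift the bodies of the two past any threshold.

This paper treats every $n$. Its contributions are threefold.
\begin{itemize}
\item \textbf{First, we show that the tail alone determines a confidence level above which diversification increases risk} (Theorem \ref{th-main}). If $G$ is inverted concave beyond $c$, then
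$$
  \VaR_p(S_{\bm\eta})\le\VaR_p(S_{\bm\theta})\quad\hbox{for all } n,\ \ \bm\theta\preceq_{\rm m}\bm\eta,\ \ p>1-\Gbar(c)/16 .
$$
The body may have atoms and gaps, and regular variation is not needed. For instance, an infinite-mean Pareto tail carrying $10\%$ of the mass orders all such pairs of portfolios at the level $99.5\%$.

\item \textbf{Second, we show that little can be improved in this statement.} The constant $1/16$ cannot be replaced by a number larger than $1$ (Example \ref{ex-sharp}). A tail admits a level of this form, for all bodies and tail masses, if and only if it is inverted concave beyond some point (Theorem \ref{th-converse}).

\item \textbf{Third, for regularly varying inverted concave tails with index $\alpha\in(0,1]$, we determine when one loss threshold serves all $n$} (Theorem \ref{th-threshold}). The threshold $c$ itself can fail for three risks with Pareto tails (Example \ref{ex-three}). A larger threshold always works if $\alpha<1$. If $\alpha=1$, none works unless (SD) holds, and for a Pareto$(1)$ tail the smallest valid threshold then has exact order $\log n$.
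\end{itemize}

Section \ref{sect-2} contains definitions and known results. Section \ref{sect-3} develops two inequalities on which the positive results rest. Confidence levels are studied in Section \ref{sect-4} and loss thresholds in Section \ref{sect-5}. Section \ref{sect-6} lists open questions, and one technical proof is given in the Appendix.

Throughout, $\Delta_n=\{\bm\theta\in[0,1]^n:\sum_i\theta_i=1\}$, $\VaR_p(X)=\inf\{x:\P(X\le x)\ge p\}$ for $p\in(0,1)$, and $\E[X;A]=\E[X\id_A]$. Monotonicity is meant in the weak sense.

\section{Preliminaries and known results}\label{sect-2}

\subsection{Definitions}

For $\bm\theta,\bm\eta\in\Delta_n$, we write $\bm\theta\preceq_{\rm m}\bm\eta$ if, for each $k$, the sum of the $k$ largest components of $\bm\theta$ is at most that of $\bm\eta$. Equivalently, $\bm\theta$ is obtained from $\bm\eta$ by finitely many transfers, each of which brings two components closer and keeps their sum \citep{MOA11}. A function $\phi$ is Schur-concave if $\bm\theta\preceq_{\rm m}\bm\eta$ implies $\phi(\bm\theta)\ge\phi(\bm\eta)$. In particular, a symmetric function that is concave along every transfer is Schur-concave.

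\begin{definition}
\citep{CHSZ25}\ \ A non-degenerate distribution $F$ on $[0,\infty)$ belongs to $\cH$ if $\Fbar(1/t)$ is concave in $t>0$. For $T\sim F$ we then also write $T\in\cH$.
\end{definition}

Such a law may have an atom at $0$. On $(0,\infty)$ it has a density $f$ with $z^2f(z)$ increasing.

\begin{definition}
\citep{ZZSH25}\ \ A distribution $G$ on $[0,\infty)$ has an \emph{$\cH$-type tail beyond $c>0$} if $\Gbar(c)>0$ and $\Gbar(1/t)$ is concave in $t\in(0,1/c]$.
\end{definition}

Equivalently, $Y\id_{\{Y>c\}}\in\cH$ for $Y\sim G$. We call the restriction of $G$ to $[0,c]$ its \emph{body}. With $g$ the density of $G$ on $(c,\infty)$, we put
$$
   \delta=\Gbar(c),\qquad w(y)=y^2g(y),\quad y>c,
$$
so that $w$ is increasing.

\begin{example}
The condition holds if $g$ is positive and differentiable on $(c,\infty)$ with $-yg'(y)/g(y)\le2$. It therefore holds for the generalized Pareto tail $\Gbar(y)=\delta(1+\xi(y-c)/\beta)^{-1/\xi}$ with $\xi\ge1$ and $\beta\ge(1+\xi)c/2$. It holds beyond some point whenever $-yg'(y)/g(y)\to1+\alpha<2$. This includes the absolute values of strictly stable variables with index less than one, for which (SD) can fail \citep{Abs26}.
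\end{example}

\begin{definition}
The \emph{critical threshold} $x_n(G)$ is the infimum of all $z\ge0$ such that $\bm\theta\mapsto\P(S_{\bm\theta}>x)$ is Schur-concave on $\Delta_n$ for every $x\ge z$.
\end{definition}

The sequence $x_n(G)$ is increasing, and it vanishes identically if and only if (SD) holds.

\subsection{Known results}

The first two results describe the starting point. They are not used in the proofs.

\begin{theorem}
{\rm \citep[Theorem 1]{CHSZ25}}\ \ If $G\in\cH$, then {\rm (SD)} holds.
\end{theorem}

\begin{proposition}\label{pr-two}
{\rm \citep[Section 4.2]{ZZSH25}}\ \ If $G$ has an $\cH$-type tail beyond $c$, then $x_2(G)\le c$.
\end{proposition}

We shall use Bennett's inequality.

\begin{theorem}\label{th-bennett}
{\rm \citep[Theorem 2.9]{BLM13}}\ \ Let $\xi_1,\ldots,\xi_k$ be independent, with $0\le\xi_j\le B$ and $\sum_j\E\xi_j^2\le v$. Then, for $d>0$ and $u=Bd/v$,
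$$
  \P\Big(\sum_j(\xi_j-\E\xi_j)\ge d\Big)\le\exp\Big\{-\frac v{B^2}\big[(1+u)\log(1+u)-u\big]\Big\}.
$$
\end{theorem}

\section{Properties of distributions with $\cH$-type tails}\label{sect-3}

The first two assertions of the following lemma are well known.

\begin{lemma}\label{le-basic}
Let $T\in\cH$ have survival function $N$ and density $f$ on $(0,\infty)$. Then $zf(z)\le N(z)$, the function $zN(z)$ is increasing, and
$$
   \E[T^2;T\le z]\le z\ell N(\ell),\quad 0<z\le\ell .
$$
\end{lemma}

\begin{proof}
We have $N(z)\ge z^2f(z)\int_z^\infty u^{-2}\dd u=zf(z)$. Hence $(zN(z))'\ge0$ almost everywhere. Finally, $u^2f(u)\le uN(u)\le\ell N(\ell)$ for $u\le\ell$.
\end{proof}

The class $\cH$ is not closed under convolution \citep{ZZSH25}. Still, we can bound the rate at which the density of a sum decreases. We single out the largest summand, a device familiar from rare-event simulation \citep{AK06}.

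\begin{proposition}\label{pr-largest}
Let $V_1,\ldots,V_k$ be independent and nonnegative, and let $c_i\ge0$. Suppose that $T_i=V_i\id_{\{V_i>c_i\}}\in\cH$ has survival function $N_i$ and a bounded density $f_i$ on $(0,\infty)$. Then $\sum_iV_i$ has a density $v$ on $(\sum_ic_i,\infty)$, and
\begin{equation}\label{eq-largest}
   -v'(y)\le2\sum_{i=1}^k\E\Big[\frac{N_i(Z_i)}{Z_i^2};\,Z_i>M_i\Big],\qquad
   Z_i=y-\sum_{j\ne i}V_j,\quad M_i=\max_{j\ne i}T_j .
\end{equation}
Here $\max\emptyset=0$, and the inequality holds in the sense of distributions on every subinterval on which its right side is bounded.
\end{proposition}

\begin{proof}
If $\sum_iV_i>\sum_ic_i$, then $\max_iT_i$ is positive and is almost surely attained only once. Hence $v(y)=\sum_i\E[f_i(Z_i);Z_i>M_i]$. For fixed $M\ge0$, let $\phi(z)=f_i(z)\id_{\{z>M\}}$. Since $z^2\phi(z)$ is increasing, Lemma \ref{le-basic} gives, for $z_1<z_2$,
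$$
  \phi(z_1)-\phi(z_2)\le\int_{z_1}^{z_2}\frac{2\phi(z)}z\dd z\le\int_{z_1}^{z_2}\frac{2N_i(z)}{z^2}\id_{\{z>M\}}\dd z .
$$
Take expectations and sum over $i$.
\end{proof}

\begin{remark}[Reduction to the regular setting]\label{re-smooth}
Our positive results have the form
$$
  \min\{\P(S_{\bm\eta}>x),\kappa\}\le\P(S_{\bm\theta}>x)\quad\hbox{for all }x\ge x_* .
$$
Such an inequality survives weak convergence of the two sums together with convergence of $\kappa$. Indeed, it passes to the limit at continuity points, and it extends to all $x\ge x_*$ by right-continuity. We may thus assume that $n\ge3$, by appending a zero weight, and that all weights are positive, by mixing both vectors with $(1/n,\ldots,1/n)$. By scaling we take $c=1$.

Next, for $\varepsilon<1/2$, let $\Xi$ be independent of $Y\sim G$ and have a $C^\infty$ density supported in $[1-\varepsilon,1]$. The variable $\Xi\max\{Y,\varepsilon\}$ has a $C^\infty$ density on $\R$ with bounded derivatives, and it converges weakly to $Y$ as $\varepsilon\to0$. It has an $\cH$-type tail beyond $1$, with tail mass tending to $\delta$ and with
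\begin{equation}\label{eq-weps}
   w_\varepsilon(y)=\E[\Xi\,w(y/\Xi)]\in[w(y)/2,\,w(2y)],\quad y>1 .
\end{equation}
So we may also assume that $G$ has such a density $g$. We refer to these assumptions together as the \emph{regular setting}.
\end{remark}

In the regular setting, let $r$ be the density of $R=\sum_{i\ge3}\theta_iY_i$. For fixed $x$, put
$$
   P(s)=\P\big((\theta_1+s)Y_1+(\theta_2-s)Y_2+R>x\big),\quad-\theta_1<s<\theta_2 .
$$
For $y>1$, let $\widetilde w(y)=(1-1/y)w(y)$. This function is increasing, and
\begin{equation}\label{eq-wtilde}
   \widetilde w(y)\ge\int_1^y\frac{w(u)}{u^2}\dd u=\delta-\Gbar(y).
\end{equation}
The next criterion weighs the pairs $(Y_1,Y_2)$ lying in the body against those with one member in the tail. It uses the monotonicity of $(y-b)^2g(y)$, which also underlies the proofs of Theorem 1 in \citet{CHSZ25} and Theorem 2 in \citet{CM26}.

\begin{proposition}\label{pr-transfer}
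In the regular setting, suppose that for every $b\in(0,1]$, with $Z=x-\theta_1b-R$,
\begin{equation}\label{eq-criterion}
  -\int_0^b(b-a)^2\,r'(x-\theta_1b-\theta_2a)\,g(a)\dd a\le2b\,\E\Big[\frac{\widetilde w(Z/\theta_2)}{Z^2};\,Z>\theta_2\Big],
\end{equation}
and that the same holds with $\theta_1$ and $\theta_2$ interchanged. Then $P''(0)\le0$.
\end{proposition}

\begin{proof}
The density $r$ is smooth and vanishes on $(-\infty,0]$. We may therefore differentiate under the expectation, which gives
$$
   -P''(0)=\E\big[(Y_1-Y_2)^2\,r'(x-\theta_1Y_1-\theta_2Y_2)\big].
$$
The events $A=\{Y_2>\max(Y_1,1)\}$ and $B=\{Y_2<Y_1\le1\}$, together with their mirror images, form a partition up to a null set. It suffices to show that $A\cup B$ contributes a nonnegative amount.

Condition on $Y_1=b$, and let $y_0=\max(b,1)$. On $(y_0,\infty)$, the function $(y-b)^2g(y)=(1-b/y)^2w(y)$ has derivative at least $2by^{-2}(1-b/y)w(y)$. Integrate by parts and drop the nonnegative boundary term at $y_0$. The contribution of $A$ is then at least
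$$
   \frac{2b}{\theta_2}\int_{y_0}^\infty\frac{(1-b/y)w(y)}{y^2}\,r(x-\theta_1b-\theta_2y)\dd y\ge0 .
$$
For $b>1$, the event $B$ contributes nothing. For $b\le1$, the substitution $z=\theta_2y$ shows that the last display is at least the right side of \eqref{eq-criterion}, while $B$ contributes the negative of the left side.
\end{proof}

\section{Stochastic dominance at high confidence levels}\label{sect-4}

\subsection{A level independent of the body and of the number of risks}

\begin{theorem}\label{th-main}
Let $Y_1,\ldots,Y_n$ be iid with a distribution $G$ on $[0,\infty)$ that has an $\cH$-type tail beyond $c$, and let $\delta=\Gbar(c)$. Then, for every $x$, the function
$$
   \bm\theta\mapsto\min\{\P(S_{\bm\theta}>x),\ \delta/16\}
$$
is Schur-concave on $\Delta_n$. Consequently, if $\bm\theta\preceq_{\rm m}\bm\eta$, then
$$
   \VaR_p(S_{\bm\eta})\le\VaR_p(S_{\bm\theta})\quad\hbox{for all }p>1-\delta/16 .
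$$
\end{theorem}

\begin{proof}
The second assertion follows from the first with $x=\VaR_p(S_{\bm\theta})$. For the first, we work in the regular setting. The main task is to prove, for every positive weight vector, that
\begin{equation}\label{eq-local}
   \P(S_{\bm\theta}>x)\le\delta/16\quad\Longrightarrow\quad P''(0)\le0 .
\end{equation}
Let $T_i=\theta_iY_i\id_{\{Y_i>1\}}\in\cH$, and put
$$
  N_i(z)=\P(T_i>z),\qquad N(z)=\sum_{i=1}^nN_i(z),\qquad m(z)=\sum_{i=1}^n\E[T_i;T_i\le z].
$$
Note that $0\le\theta_iY_i-T_i\le\theta_i$. Thus all the bodies together contribute at most $1$ to $S_{\bm\theta}$.

\medskip
\emph{Step 1: The point $x$ is far from the center of the portfolio.} By Lemma \ref{le-basic}, $N_i(1)\ge\theta_iN_i(\theta_i)=\theta_i\delta$, so $N(1)\ge\delta$. Choose $\ell_0>1$ with $N(\ell_0)=\delta/10$. Since $zN(z)$ is increasing, $\ell_0\ge10$. We claim that
\begin{equation}\label{eq-lower}
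   \P\big(S_{\bm\theta}>1+\ell_0+m(\ell_0)\big)>\delta/16 .
\end{equation}
Let $U_j=T_j\id_{\{T_j\le\ell_0\}}$ and $D_i=\big(1+m(\ell_0)-\sum_{j\ne i}U_j\big)_+$. Lemma \ref{le-basic} gives $\E U_j^2\le\ell_0^2N_j(\ell_0)$. The positive part of a centered variable has mean at most half its standard deviation. Hence, by the Cauchy--Schwarz inequality,
$$
  \E D_i\le1+\ell_0\sqrt{N_i(\ell_0)}+\frac{\ell_0}2\sqrt{N(\ell_0)-N_i(\ell_0)}\le1+\ell_0\sqrt{5N(\ell_0)/4}\le0.46\,\ell_0 .
$$
Condition on $i$ being the first index with $T_i>\ell_0$. The $T_j$ remain independent, and each $T_j$ with $j\ne i$ is stochastically larger than the unconditioned $U_j$. Moreover, $T_i$ exceeds $\ell_0+d$ with probability at least $\ell_0/(\ell_0+d)$ for $d\ge0$. So the event in \eqref{eq-lower} has conditional probability at least $\E[\ell_0/(\ell_0+D_i)]\ge1/1.46$, by Jensen's inequality. Such an index exists with probability at least $1-e^{-\delta/10}\ge0.095\,\delta$. As $0.095/1.46>1/16$, the claim follows.

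Now assume that $\P(S_{\bm\theta}>x)\le\delta/16$. Since $m$ is continuous and increasing, \eqref{eq-lower} yields $\ell\ge\ell_0$ such that
\begin{equation}\label{eq-scale}
   x=1+\ell+m(\ell),\qquad\ell\ge10,\qquad N(z)\le\frac\delta{10}\max\Big\{1,\frac\ell z\Big\}\quad\hbox{for }z>0 .
\end{equation}
We verify \eqref{eq-criterion}; the interchanged inequality is proved in the same way. Fix $b\in(0,1]$ and let $Z=x-\theta_1b-R$. For $a\in[0,b]$, apply Proposition \ref{pr-largest} to $R$, with $c_i=\theta_i$ and $y=x-\theta_1b-\theta_2a$. Then $Z_i=Z-\theta_2a+\theta_iY_i$ for $i\ge3$, and $Z_i$ is independent of $Y_i$. For almost every $a$ we obtain $-r'(y)\le2I(a)+2J(a)$, where
$$
  I(a)=\sum_{i\ge3}\E\Big[\frac{N_i(Z_i)}{Z_i^2};\,Z_i\ge\frac\ell5\Big],\qquad
  J(a)=\sum_{i\ge3}\E\Big[\frac{N_i(Z_i)}{Z_i^2};\,M_i<Z_i<\frac\ell5\Big].
$$
Clearly $I$ is bounded, and so is $J$ by Step 3.

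\medskip
\emph{Step 2: Exchanging a tail value for a body value.} Suppose that $Z_i\ge\ell/5$ and $Y_i\le1$. Then
$$
   Z\ge\ell/5-\theta_i\ge\ell/10+\theta_2\ge2\theta_2 .
$$
So $Z'=Z-\theta_2a$ satisfies $(1-a/2)Z\le Z'\le\min\{Z,Z_i\}$. By Lemma \ref{le-basic},
$$
   \frac{N_i(Z_i)}{Z_i^2}\le\frac{N_i(Z')}{Z'^2}\le\frac{ZN_i(Z)}{Z'^3}\le\frac{N_i(Z)}{(1-a/2)^3Z^2}.
$$
Also $(b-a)^2\le b^2(1-a)^2\le b(1-a/2)^3$. The event $\{Y_i\le1\}$ has probability $1-\delta$ and is independent of $Z_i$. Therefore
\begin{equation}\label{eq-I}
   (1-\delta)(b-a)^2I(a)\le b\,\E\Big[\frac{\sum_{i\ge3}N_i(Z)}{Z^2};\,Z\ge\frac\ell{10}\Big].
\end{equation}

\emph{Step 3: Small summands rarely reach $x$.} Let $s\ge5$, and let $j$ range over the indices $j\ge3$ with $j\ne i$. By \eqref{eq-scale}, $Z_i\ge\ell+m(\ell)-\sum_jT_j$. Thus $M_i<Z_i\le\ell/s$ implies
$$
   \sum_jT_j\id_{\{T_j\le\ell/s\}}\ge m(\ell)+0.8\,\ell .
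$$
The left side has mean at most $m(\ell)$. By Lemma \ref{le-basic}, the second moments of its terms add up to at most $\ell^2/(10s)$. Theorem \ref{th-bennett}, with $B=\ell/s$ and $u=8$, gives
$$
   \P(M_i<Z_i\le\ell/s)\le\exp\{-s(9\log9-8)/10\}\le e^{-1.1s}.
$$
Consequently,
$$
  \E\big[(\ell/Z_i)^3;\,M_i<Z_i<\ell/5\big]\le125e^{-5.5}+\int_5^\infty3s^2e^{-1.1s}\dd s<223\,e^{-5.5}<1 .
$$
Since $N_i(Z_i)\le N_i(\ell)\,\ell/Z_i$ on this event, we conclude that
\begin{equation}\label{eq-J}
   J(a)\le\frac{N(\ell)}{\ell^2}\le\frac\delta{10\,\ell^2}.
\end{equation}

\emph{Step 4: The remaining surplus.} We have $\int_0^bg(a)\dd a\le1-\delta$. By \eqref{eq-wtilde}, $\widetilde w(Z/\theta_2)\ge\delta-N_2(Z)$ when $Z\ge\ell/10$. In view of \eqref{eq-I} and \eqref{eq-J}, inequality \eqref{eq-criterion} will follow from
\begin{equation}\label{eq-surplus}
   \E\Big[\frac{\delta-N(Z)}{Z^2};\,Z\ge\frac\ell{10}\Big]\ge\frac\delta{10\,\ell^2}.
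\end{equation}
The integrand is nonnegative by \eqref{eq-scale}. Let $U=\sum_{j\ge3}T_j\id_{\{T_j\le\ell\}}$. Then
$$
  \E(m(\ell)-U)^2=\Big(\sum_{j=1}^2\E[T_j;T_j\le\ell]\Big)^2+\mathrm{Var}(U)\le2\sum_{j=1}^n\E[T_j^2;T_j\le\ell]\le\frac{\ell^2}5 .
$$
Hence, with probability at least $1-1/10-5/16>0.58$, all $T_j$ are at most $\ell$ and $|m(\ell)-U|\le0.8\,\ell$. On this event, $Z-\ell-m(\ell)+U\in[0,1]$, so that $0.2\,\ell\le Z\le1.9\,\ell$. By \eqref{eq-scale}, the integrand is then at least $\delta/(2\ell^2)$ if $Z\le\ell$, and at least $0.9\,\delta/(1.9\,\ell)^2>0.24\,\delta/\ell^2$ if $Z>\ell$. As $0.58\times0.24>0.1$, this proves \eqref{eq-surplus}. Proposition \ref{pr-transfer} now gives \eqref{eq-local}.

\medskip
\emph{Step 5: Conclusion.} By \eqref{eq-local}, applied along the transfer, $P$ is concave on each component of the open set $\{s:P(s)<\delta/16\}$. No component can have both endpoints inside $(-\theta_1,\theta_2)$, since concavity would then give $P\ge\delta/16$ on it. So either $P$ is concave and below $\delta/16$ throughout, or $\{P\ge\delta/16\}$ is an interval and $P$ is concave on each side of it. In both cases $\min\{P,\delta/16\}$ is concave. The function in the theorem is thus symmetric and concave along transfers, and hence Schur-concave.
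\end{proof}

\subsection{Optimality of the level and of the tail condition}

\begin{example}\label{ex-sharp}
Let $G$ have any $\cH$-type tail of mass $\delta<1$ beyond $c=1$. Put mass $q\in(0,1-\delta)$ at $1$, and the remaining mass at $0$. For $x=1-\varepsilon/2$ we have $\P(Y_2>x)=\delta+q$, whereas
$$
   \P\big(\varepsilon Y_1+(1-\varepsilon)Y_2>x\big)\to\delta+q(\delta+q)<\delta+q,\quad\varepsilon\to0 .
$$
So (SD) fails. Since $q$ can be arbitrarily small, the constant $1/16$ in Theorem \ref{th-main} cannot be replaced by any number larger than $1$.
\end{example}

The necessity part of the next theorem uses the rare-event limit that \citet{CHSZ25} and \citet{ZZSH25} applied to compound distributions.

\begin{theorem}\label{th-converse}
For a distribution $H$ on $(c,\infty)$, the following statements are equivalent.
\begin{itemize}
\item[{\rm(i)}] $H$ has an $\cH$-type tail beyond some $c'\ge c$.
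\item[{\rm(ii)}] There is $\kappa>0$ with the following property. For every distribution $B$ on $[0,c]$ and every $\delta\in(0,1)$, under $G=(1-\delta)B+\delta H$, the function $\bm\theta\mapsto\min\{\P(S_{\bm\theta}>x),\kappa\delta\}$ is Schur-concave on $\Delta_n$ for all $n$ and $x$.
\end{itemize}
\end{theorem}

\begin{proof}
Under (i), Theorem \ref{th-main} gives (ii) with $\kappa=\overline H(c')/16$.

Assume (ii). Let $h(t)=\overline H(1/t)$, with $h(0)=0$. Take $n=2$ and $B$ degenerate at $0$. Then $\P(S_{\bm\theta}>x)/\delta\to h(\theta_1/x)+h(\theta_2/x)$ as $\delta\to0$, for $x>0$. Hence
$$
   \min\{h(s)+h(t),\kappa\}\le2h\big((s+t)/2\big),\quad s,t\ge0 .
$$
Taking $s=0$ shows that $h(t/2)=0$ implies $h(t)=0$. So $h$ is positive on $(0,\infty)$. Choose $t_0\le1/c$ with $2h(t_0)<\kappa$. On $(0,t_0)$, the function $h$ is increasing and midpoint concave, and hence concave. Thus (i) holds for any $c'>1/t_0$.
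\end{proof}

\section{Stochastic dominance beyond a loss threshold}\label{sect-5}

We turn to the critical thresholds $x_n(G)$. For gamma variables, regions of Schur-monotonicity of this kind were studied by \citet{BDHP87}. The following example shows that Proposition \ref{pr-two} does not extend to $n=3$, even for Pareto tails.

\begin{example}\label{ex-three}
Let $\alpha\in(0,1]$ and $\Gbar(y)=\delta y^{-\alpha}$ for $y\ge c=1$. Given $Y_i\le1$, let $Y_i=1-\gamma U_i$, where $0<\gamma<1/2$ and $U_i$ is uniform on $\{1,2\}$. Take $\bm\theta=(\lambda,1-\lambda,\gamma)/(1+\gamma)$ with $\lambda\in(0,1)$. The event $\{S_{\bm\theta}>1\}$ requires at least one tail value, so
$$
  \lim_{\delta\to0}\frac{\P(S_{\bm\theta}>1)}\delta=\sum_{i=1}^3\E\Big(1+\frac\gamma{\theta_i}\sum_{j\ne i}\theta_jU_j\Big)^{-\alpha}.
$$
As $\gamma\to0$, the right side tends to $2+\E(1+\lambda U_1+(1-\lambda)U_2)^{-\alpha}$. This is strictly convex in $\lambda$ and symmetric about $1/2$. So, for small $\gamma$ and then small $\delta$, the probability $\P(S_{\bm\theta}>1)$ is strictly smaller at $\lambda=1/2$ than at $\lambda=1/3$. By right-continuity in $x$, we have $x_3(G)>c$.
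\end{example}

Whether a larger threshold works for all $n$ depends on the tail index.

\begin{theorem}\label{th-threshold}
Let $G$ be a distribution on $[0,\infty)$ with an $\cH$-type tail beyond $c$. Suppose that $\Gbar$ is regularly varying with exponent $-\alpha$, where $\alpha\in(0,1]$.
\begin{itemize}
\item[{\rm(i)}] If $\alpha<1$, there is $x_*<\infty$, not depending on the body, such that $x_n(G)\le x_*$ for all $n$.
\item[{\rm(ii)}] If $\alpha=1$, then either $G$ satisfies {\rm(SD)} or $x_n(G)\to\infty$.
\item[{\rm(iii)}] If $y\Gbar(y)$ is bounded and $G$ does not satisfy {\rm(SD)}, then
$$
   0<\liminf_{n\to\infty}\frac{x_n(G)}{\log n}\le\limsup_{n\to\infty}\frac{x_n(G)}{\log n}<\infty .
$$
\end{itemize}
\end{theorem}

By Example \ref{ex-sharp}, every such tail of mass less than one has a body for which (SD) fails.

For the proof, enlarge $c$ so that $w(c+)>0$, and rescale to $c=1$. The monotone density theorem, applied to the concave function $\Gbar(1/t)$, gives $w(y)\sim\alpha y\Gbar(y)$. So $w$ is regularly varying with exponent $1-\alpha$. If $\alpha<1$, Potter's bounds provide $0<\alpha_1<\alpha_2<1$ and $K$ with
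\begin{equation}\label{eq-potter}
   K^{-1}s^{1-\alpha_2}\le\frac{w(sy)}{w(y)}\le Ks^{1-\alpha_1},\quad y>1,\ s\ge1;
\end{equation}
see \citet[Sections 1.5 and 1.7]{BGT87}. The following lemma is proved in the Appendix.

\begin{lemma}\label{le-density}
Assume \eqref{eq-potter}, and let $X_1,\ldots,X_k$ be iid copies of $[Y-1\mid Y>1]$. There is $C$, depending only on $K,\alpha_1,\alpha_2$, such that for all $k\ge1$ and $a_1,\ldots,a_k\in(0,1]$, the density $v$ of $V=\sum_ia_iX_i$ satisfies
$$
   -v'(y)\le Cy^{-2}\,\P(V\le y/2)
$$
on $(1,\infty)$ in the sense of distributions.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th-threshold}]
(i) By \eqref{eq-weps}, the smooth approximations in Remark \ref{re-smooth} satisfy \eqref{eq-potter} with a common constant, and $w_\varepsilon\ge w/2$. The threshold found below can therefore be chosen independently of $\varepsilon$, and we may work in the regular setting.

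Let $x\ge6$. Condition on the set $\{i\ge3:Y_i>1\}$ and on the values of the remaining $Y_i$, $i\ge3$. Then $R=d+V$, where $d\in[0,1]$ is a constant and $V$ is either $0$ or a sum as in Lemma \ref{le-density}. Applying the lemma and averaging, we obtain
$$
   -r'(y)\le C'x^{-2}\,\P\big(R\le(x+1)/2\big),\quad x-1\le y\le x,
$$
where $C'$ depends only on $K,\alpha_1,\alpha_2$. So the left side of \eqref{eq-criterion} is at most $b$ times this bound. If $R\le(x+1)/2$, then $x/4\le Z\le x$. Thus the right side of \eqref{eq-criterion} is at least
$$
   2b\,\widetilde w(x/4)\,x^{-2}\,\P\big(R\le(x+1)/2\big).
$$
Since $\widetilde w(y)\to\infty$, there is $x_*$ such that $2\widetilde w(x/4)\ge C'$ for all $x\ge x_*$. For these $x$, Proposition \ref{pr-transfer} shows that $\P(S_{\bm\theta}>x)$ is concave along every transfer.

\medskip
(ii) We show that many small risks, of negligible total weight, can imitate any constant shift. Suppose that (SD) fails. Then there are $\bm\theta\preceq_{\rm m}\bm\eta$ in some $\Delta_k$ and $z\ge0$ such that
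\begin{equation}\label{eq-violation}
   \P(S_{\bm\theta}\le z)>\P(S_{\bm\eta}\le z).
\end{equation}
By right-continuity, we may take $z$ to be a continuity point of both distribution functions. Fix $x>z$. For large $y$, let
$$
   \mu=\E[Y\mid Y\le y],\qquad a=x/y,\qquad j=\lfloor(x-z)/(a\mu)\rfloor .
$$
As $y\to\infty$, we have $\mu\to\infty$ and $\mu/y\to0$. Hence $ja\to0$ and $ja\mu\to x-z$. Multiply $\bm\theta$ and $\bm\eta$ by $1-ja$ and append $j$ weights equal to $a$. This gives $\bm\theta'\preceq_{\rm m}\bm\eta'$ in $\Delta_{k+j}$.

Let $D$ be the sum of the $j$ new terms, and let $A$ be the event that all the new risks are at most $y$. Given $A$, the mean of $D$ tends to $x-z$, and its variance is at most
$$
   ja^2\,\E[Y^2\mid Y\le y]\le x^2\,\frac{\E[Y^2;Y\le y]}{y\,\E[Y;Y\le y]}\le x^2\,\frac{1/y+w(y)}{\int_1^yw(u)u^{-1}\dd u}.
$$
This tends to $0$ because $w$ is slowly varying \citep[Proposition 1.5.9a]{BGT87}. Therefore $\P(S_{\bm\theta'}\le x\mid A)\to\P(S_{\bm\theta}\le z)$, and likewise for $\bm\eta'$. Outside $A$, both portfolios exceed $ay=x$. By \eqref{eq-violation}, $\P(S_{\bm\theta'}\le x)>\P(S_{\bm\eta'}\le x)$ for large $y$, so $x_{k+j}(G)\ge x$. Since $x$ was arbitrary, $x_n(G)\to\infty$.

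\medskip
(iii) Now $w$ lies between two positive constants. So $\mu_n=\E[Y;Y\le n]$ has exact order $\log n$. With $\overline Y_n=n^{-1}\sum_{i\le n}Y_i$, the sequence $\overline Y_n-\mu_n$ is tight. Indeed, for $L>1$, deleting the observations above $Ln$ changes the sample with probability $O(1/L)$. The resulting average has mean $\mu_n+O(\log L)$ and variance $O(L)$, uniformly in $n$.

Fix $p>1-\delta/16$. The equal weight vector is majorized by every element of $\Delta_n$. By Theorem \ref{th-main}, all portfolios thus have exceedance probability less than $\delta/16$ at every $x\ge\VaR_p(\overline Y_n)$. The same theorem then gives
$$
   x_n(G)\le\VaR_p(\overline Y_n)=\mu_n+O(1).
$$

For the lower bound, take $\bm\theta$, $\bm\eta$ and $z$ as in \eqref{eq-violation}. Multiply both vectors by $1-\varepsilon$ and append $n$ weights equal to $\varepsilon/n$. By tightness, the distribution functions of the new portfolios at $(1-\varepsilon)z+\varepsilon\mu_n$ converge to the two sides of \eqref{eq-violation} as $\varepsilon\to0$, uniformly in $n$. So there is a fixed $\varepsilon>0$ with $x_{k+n}(G)\ge\varepsilon\mu_n$ for all $n$.
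\end{proof}

\section{Discussions}\label{sect-6}

For a single risk, a tail can be described by a loss threshold or by a confidence level. For portfolios of arbitrary size, the two descriptions lead to different conclusions. When $\alpha=1$, many small risks can carry a violation of (SD) from the body to any larger loss, by Theorem \ref{th-threshold}. They cannot carry it to a confidence level above $1-\delta/16$, by Theorem \ref{th-main}.

Two questions remain open. First, the best constant in Theorem \ref{th-main} lies in $[1/16,1]$. If it equals $1$, then inverted concavity above a quantile of $G$ orders the portfolios at all higher levels. Second, our proofs use the nonnegativity of the risks, since the gain in Proposition \ref{pr-transfer} is proportional to the body value $b$. We do not know which conditions on a left tail would allow an analogous universal level for real-valued risks.

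\appendix
\section*{Appendix: Proof of Lemma \ref{le-density}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

All constants, including those in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $K,\alpha_1,\alpha_2$. Let $\Fbar$ be the survival function of $X_1$, and let $f(u)=w(1+u)/[\delta(1+u)^2]$ be its density. Then $X_1\in\cH$. The negative variation of $f$ is at most $\int_0^\infty2f(u)(1+u)^{-1}\dd u\le2$, so its total variation on $\R$ is at most $4$. By \eqref{eq-potter}, $\Gbar(y)\asymp w(y)/y$ for $y>1$. Hence, for $u>0$ and $s\ge1$,
\begin{equation}\label{eq-F}
  f(u)\asymp\frac{\Fbar(u)}{1+u},\qquad\Fbar(u/s)\lesssim s^{\alpha_2}\Fbar(u),\qquad\Fbar(u/s)\gtrsim s^{\alpha_1}\Fbar(u)\ \ \hbox{if }u\ge s .
\end{equation}
Put $h(t)=\Fbar(1/t)$, $N_i(z)=h(a_i/z)=\P(a_iX_i>z)$ and $N(z)=\sum_iN_i(z)$. For large $N(y)$ we use the classical combination of exponential tilting and a local limit theorem. For bounded $N(y)$ we use Proposition \ref{pr-largest}.

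\medskip
\emph{Step 1: Tilted summands.} For $t>0$, let $W_t$ have density $p_t(z)$ proportional to $e^{-z}f(z/t)$, and characteristic function $\varphi_t$. We claim that, for some constant $\beta>0$ and all $t>0$ and $\xi\in\R$,
\begin{equation}\label{eq-tilt}
   \E W_t\asymp\mathrm{Var}(W_t)\asymp\E W_t^3\asymp h(t),\qquad|\varphi_t(\xi)|\le(1+\xi^2)^{-\beta h(t)} .
\end{equation}
If $t\ge1$, then $h(t)\asymp1$ and $p_t(z)\lesssim e^{-z}$. If $t<1$, then \eqref{eq-F} gives
$$
   p_t(z)\asymp e^{-z}\,\frac{\Fbar(z/t)}{t+z}\lesssim h(t)\,e^{-z}\max\{z^{-1-\alpha_2},1\}.
$$
In both cases, $\E W_t^j\lesssim h(t)$ for $j=1,2,3$.

Consider a density that has total variation at most $L$ and is at least $1/L$ on $(0,1)$. The modulus of its characteristic function is at most $L/|\xi|$, and also at most $1-L^{-1}+L^{-1}|2\sin(\xi/2)/\xi|$. It is therefore at most $(1+\xi^2)^{-\beta'}$ for some $\beta'=\beta'(L)>0$. This applies to $W_t$ when $t\ge1$, and gives the bound on $\varphi_t$ in that case.

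When $t<1$, it applies to $W_t/t$ and gives $|\varphi_t(\xi)|\le(1+t^2\xi^2)^{-\beta'}$. This suffices for $|\xi|>1/t$, because $h(t)\lesssim t^{\alpha_1}$ and so
$$
   h(t)\log(1+\xi^2)\le\log(1+t^2\xi^2)+2h(t)\log(1/t)\lesssim\log(1+t^2\xi^2).
$$
For $t<1$ and $0<|\xi|\le1/t$, let $\rho=\min\{1,1/|\xi|\}\in[t,1]$. By \eqref{eq-F},
$$
   \P(W_t\le\rho)\gtrsim1,\qquad\P(2\rho\le W_t\le3\rho)\gtrsim\Fbar(\rho/t)\gtrsim\rho^{-\alpha_1}h(t).
$$
With $W_t'$ an independent copy of $W_t$, it follows that
$$
  1-|\varphi_t(\xi)|^2=\E\big[1-\cos\xi(W_t-W_t')\big]\gtrsim\xi^2\rho^{2-\alpha_1}h(t)\gtrsim h(t)\log(1+\xi^2).
$$
This completes the bound on $\varphi_t$. Letting $\xi\to0$ in it gives $\mathrm{Var}(W_t)\gtrsim h(t)$. The remaining lower bounds in \eqref{eq-tilt} follow from $(\E W_t^2)^2\le\E W_t\,\E W_t^3$.

\medskip
\emph{Step 2: There is $C_0$ such that $v'(y)>0$ whenever $N(y)>C_0$.} The tilted mean $\E[Ve^{-\lambda V}]/\E[e^{-\lambda V}]$ decreases continuously from $\infty$ to $0$ on $\lambda\in(0,\infty)$. Choose $\lambda$ so that it equals $y$. Let $W$ be a sum of independent variables $W_{\lambda a_i}$, with density $q$ and variance $\sigma^2$. Then $v(u)$ is proportional to $e^{\lambda u}q(\lambda u)$, and \eqref{eq-tilt} gives
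$$
   \lambda y=\E W\asymp\sigma^2\asymp N(1/\lambda).
$$
If $\lambda y<1$, then Lemma \ref{le-basic} yields $N(y)\le N(1/\lambda)/(\lambda y)\lesssim1$. So for large $N(y)$ we have $\lambda y\ge1$, and thus $\sigma^2\gtrsim N(1/\lambda)\ge N(y)$.

Consider any sequence of configurations with $N(y)\to\infty$. By \eqref{eq-tilt}, Lyapunov's condition holds, so $(W-\E W)/\sigma$ is asymptotically standard normal. The modulus of its characteristic function is at most $(1+\xi^2/\sigma^2)^{-\beta N(1/\lambda)}$. By Bernoulli's inequality, this is $\lesssim(1+\xi^2)^{-2}$ once $\beta N(1/\lambda)\ge2$. Fourier inversion and dominated convergence show that $q$ is continuously differentiable, that $\sigma q(\E W)\to(2\pi)^{-1/2}$, and that $\sigma^2|q'(\E W)|\lesssim1$. Hence $q(\E W)+q'(\E W)>0$ eventually. This quantity has the sign of $v'(y)$, which proves the existence of $C_0$.

\medskip
\emph{Step 3: The case $N(y)<2C_0$.} By \eqref{eq-F}, $N(z)\lesssim(y/z)^{\alpha_2}$ for $z\le y$. Since $\alpha_2<1$, there is a constant $\gamma\in(0,1)$ such that
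\begin{equation}\label{eq-gamma}
   \sum_i\E\min\{a_iX_i,\gamma y\}=\int_0^{\gamma y}N(z)\dd z\le y/4 .
\end{equation}
As $a_i\le1<y$, we have $1-N_i(\gamma y)\ge1-\Fbar(\gamma)\gtrsim1$. Together with $N(\gamma y)\lesssim1$, this shows that the event $\{\max_ia_iX_i\le\gamma y\}$ has probability $\gtrsim1$. Given this event, $V$ has mean at most $y/4$ by \eqref{eq-gamma}. Markov's inequality gives $\P(V\le y/2)\gtrsim1$.

It remains to show that $-v'(y)\lesssim y^{-2}$. Apply Proposition \ref{pr-largest} with $T_i=V_i=a_iX_i$ and $c_i=0$. For $z\le\gamma y$, the inequality $e^u\le1+2u$ on $[0,1]$ and \eqref{eq-gamma} give
$$
  \P(M_i<Z_i\le z)\le\P\Big(\sum_jT_j\id_{\{T_j\le z\}}\ge y-z\Big)\le\exp\Big\{1-\frac yz+\frac y{2z}\Big\}.
$$
Hence $\E[Z_i^{-3};Z_i>M_i]\lesssim y^{-3}$. Since $Z_i\le y$, Lemma \ref{le-basic} gives $N_i(Z_i)\le yN_i(y)/Z_i$ when $Z_i>0$. So the right side of \eqref{eq-largest} is $\lesssim N(y)y^{-2}\lesssim y^{-2}$.

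The open sets treated in Steps 2 and 3 cover $(1,\infty)$, and the lemma follows. \hfill$\Box$

\end{document}
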